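# Sharp Truncation Thresholds for the Inverse-Lévy Measure Representation of the Beta Process in the Linear-Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated inverse-Lévy measure representation (TILe-Rep) keeps the $K$ largest atoms of a beta process. Its error is the total variation distance between the exact and truncated marginal laws of $N$ observations. Bounds that ignore the likelihood are uninformative until $K$ reaches about $\theta\log N$, where $\theta$ is the product of the mass and concentration parameters. We give a likelihood-dependent bound that passes this barrier. We then find the sharp threshold in the linear-Gaussian latent feature model with Gaussian features and fixed hyperparameters. As $N\to\infty$, the error falls from one to zero at $K\sim\frac{\theta}{2}\log N$ in every fixed dimension $D\ge2$, and at
$$K\sim\frac{\theta}{2}\,\frac{\log N\,\log\log\log N}{\log\log N}$$
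in dimension one. When $D$ is proportional to $\log N$, the coefficient of $\log N$ moves from $\theta/2$ to $\theta$ along the Ingster–Donoho–Jin detection boundary.

## 1 INTRODUCTION

Bayesian latent feature models are often built on the beta process of Hjort (1990). Thibaux and Jordan (2007) connected this prior to the Indian buffet process, which Griffiths and Ghahramani (2005) had introduced together with a linear-Gaussian likelihood. The process has infinitely many atoms, so computation usually relies on a truncated series. Teh et al. (2007) obtained a series with decreasing weights when the concentration parameter is one. Zhang et al. (2025) treated general hyperparameters through the inverse-Lévy measure series of Ferguson and Klass (1972), and named its truncation the TILe-Rep.

Following Ishwaran and James (2001), a truncation is assessed by the total variation distance $\Delta_{N,K}$ between the marginal laws of $N$ observations under the exact and truncated priors. Write $\theta=\gamma\alpha$ for the product of the mass and concentration parameters, and $q=\theta/(1+\theta)$. Zhang et al. (2025) bounded the error of the TILe-Rep by a quantity of order $N/\sqrt K$. Geometric bounds are also available. Doshi-Velez et al. (2009) obtained the order $Nq^K$ for $\alpha=1$, and Paisley et al. (2012) treated a stick-breaking series. Campbell et al. (2019) developed a general theory, which gives the order $Nq^K$ for the Bondesson series. Lee et al. (2023) covered further series, and Nguyen et al. (2024) compared truncations with independent approximations under worst-case likelihoods. For the different problem of approximating the posterior of latent variables, see Li and Campbell (2021) and Ascolani (2026).

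The marginal error bounds above hold for all likelihoods, and this limits them. The number of features in a sample of size $N$ is Poisson with mean $\sum_{i=0}^{N-1}\theta/(\alpha+i)\sim\theta\log N$. If the likelihood reveals the features, the error therefore tends to one for $K\le(1-\varepsilon)\theta\log N$. No likelihood-free bound can be informative in that range.

In this paper, we determine what happens below this barrier for the linear-Gaussian model, the first application in Zhang et al. (2025). We begin with a general bound that replaces $N$ by $N^{1/p}$, $1<p\le2$, under a moment condition on the likelihood ratio. For Gaussian features and fixed hyperparameters, we then locate the critical truncation level with its exact constant. In fixed dimension $D\ge2$, it is half the number of features in the sample. In dimension one, it is a vanishing fraction of that number. It reaches the full number only when $D$ is at least of order $\log N$.

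Section 2 describes the prior and the model. Section 3 states the results and explains the ideas behind them. Section 4 discusses their scope. The proofs are in Appendix A.

## 2 BETA PROCESS AND LATENT FEATURE MODEL

Fix $\alpha,\gamma>0$ and a continuous measure $G_0$ of total mass $\gamma$. Let
$$\rho(dw)=\alpha w^{-1}(1-w)^{\alpha-1}\mathbb 1_{\{0<w<1\}}\,dw .$$
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and define $J_k$ by $\gamma\rho(J_k,1)=\Gamma_k$. With independent features $\Phi_k\sim G_0/\gamma$, the beta process, its TILe-Rep and the discarded mass are
$$H=\sum_{k\ge1}J_k\delta_{\Phi_k},\qquad H_K=\sum_{k\le K}J_k\delta_{\Phi_k},\qquad \tau_K=\sum_{k>K}J_k .$$
The pairs $(J_k,\Phi_k)$, which we call atoms, form a Poisson process with mean measure $\rho\times G_0$.

Given $H$, the feature set $Z_n$ contains $\Phi_k$ with probability $J_k$, independently over $n$ and $k$. The observation $X_n$ has density $f(\cdot\mid Z_n)$. We denote the marginal densities of $(X_1,\dots,X_N)$ under $H$ and $H_K$ by $p_{N,\infty}$ and $p_{N,K}$, and set
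$$\Delta_{N,K}=\tfrac12\|p_{N,\infty}-p_{N,K}\|_1 .$$
This is half of what Zhang et al. (2025) call the posterior approximation error.

The linear-Gaussian, or binary, latent feature model has noise variance $\sigma_X^2$ and feature variance $\sigma_\phi^2$. After dividing the data by $\sigma_X$ and writing $s=\sigma_\phi^2/\sigma_X^2$, it reads
$$X_n\mid Z_n\sim\mathcal N\Big(\sum_{x\in Z_n}x,\ I_D\Big),\qquad \Phi_k\sim\mathcal N(0,sI_D). \tag{1}$$

Put $c_\alpha=\int_0^1|(1-w)^{\alpha-1}-1|\,w^{-1}dw<\infty$. Comparing $\gamma\rho(dw)$ with $\theta\,dw/w$ gives
$$|\log J_k+\Gamma_k/\theta|\le c_\alpha,\qquad J_k\le b_\alpha e^{-\Gamma_k/\theta}, \tag{2}$$
where $b_\alpha=1$ for $\alpha\ge1$ and $b_\alpha=e^{c_\alpha}$ for $\alpha<1$. Since $\mathbb Ee^{-\Gamma_k/\theta}=q^k$, it follows that $\mathbb E\tau_K\le b_\alpha\theta q^K$.

## 3 APPROXIMATION ERROR OF THE TILe-REP

### 3.1 A Likelihood-Dependent Bound

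For $p\in(1,2]$, let $\chi_p$ be a nonnegative measurable function such that, for every finite feature set $Z$,
$$\int\left|\frac{f(y\mid Z\cup\{x\})}{f(y\mid Z)}-1\right|^pf(y\mid Z)\,dy\le\chi_p(x)^p .$$
We take $\chi_p(x)=\infty$ if absolute continuity fails.

**Theorem 1.** *For every likelihood, all $\alpha,\gamma>0$, all $N,K\ge1$ and all $p\in(1,2]$,*
$$\Delta_{N,K}\le\mathbb E\min\Big\{1,\ \sum_{k>K}J_k\min\big(N,\,2N^{1/p}\chi_p(\Phi_k)\big)\Big\}. \tag{3}$$
*Consequently, $\Delta_{N,K}\le b_\alpha\theta q^K\min\{N,\,2N^{1/p}\,\mathbb E\chi_p(\Phi_1)\}$.*

In model (1), the likelihood ratio has $L^p$ norm $e^{(p-1)|x|^2/2}$, so we may take
$$\chi_p(x)=2e^{(p-1)|x|^2/2}. \tag{4}$$
Hence, whenever $(p-1)s<1$,
$$\Delta_{N,K}\le4b_\alpha\theta\,\big(1-(p-1)s\big)^{-D/2}\,N^{1/p}q^K .$$
For fixed $D$, this improves the order $Nq^K$ by a power of $N$ for every $s$. It gives $\sqrt N\,q^K$ when $s<1$.

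### 3.2 The Sharp Threshold

For $r\in[0,\infty]$, define
$$\beta(r)=\begin{cases}\frac12+r,&0\le r\le\frac14,\\[2pt] 1-(1-\sqrt r)^2,&\frac14\le r\le1,\\[2pt] 1,&r\ge1.\end{cases}$$

**Theorem 2.** *Consider model (1) with fixed $\alpha,\gamma,s>0$, and define $K_N^*$ as follows.*

*(a) If $D=1$, let*
$$K_N^*=\frac\theta2\,\frac{\log N\,\log\log\log N}{\log\log N}.$$

*(b) If $D=D_N\ge2$ and $sD_N/(2\log N)\to r\in[0,\infty]$, let*
$$K_N^*=\theta\,\beta(r)\log N .$$

*In both cases, for every $\varepsilon\in(0,1)$ and every sequence of positive integers $K=K_N$,*
$$\lim_{N\to\infty}\Delta_{N,K}=\begin{cases}0,&\text{if }K\ge(1+\varepsilon)K_N^*,\\ 1,&\text{if }K\le(1-\varepsilon)K_N^*.\end{cases}$$

Every fixed $D\ge2$ has $r=0$, and so $K_N^*=\frac\theta2\log N$ whatever the value of $s$. By comparison, a bound of order $Nq^K$ requires $K$ to exceed $\log N/\log(1+1/\theta)$, which is more than twice as large.

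### 3.3 Ideas of the Proof

The function $\beta$ is the detection boundary for sparse normal mixtures of Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) derived it through the Hellinger distance. Those works test against a known null distribution. Here the null model has a growing number of unknown features, and these might imitate the discarded ones.

In dimension one, such imitation does occur. Only about $m=\log N/\log\log N$ cumulants of the light features are visible. We establish this with the Gaussian moment comparison used, for example, by Wu and Yang (2020). The discarded features have size at most $R\asymp\sqrt{\log\log N}$, and they shift these cumulants by about $e^{-K/\theta}R^m$. Once $K$ exceeds $\theta m\log R$, the shift can be reproduced by adjusting retained weights in a way that barely changes their prior law. This explains the triple logarithm.

For the lower bounds with $D=1,2$, we estimate a vector of discretised cumulants and show that the discarded atoms increase its entropy by more than its information content fluctuates. To bound the increase, we add many more atoms and apply an inequality of Kaimanovich and Vershik (1983). Hochman (2014) used the same inequality to pass from repeated convolutions to a single one. For growing dimension, we isolate one feature by polynomial interpolation and conclude with a covering argument in the style of Le Cam (1973).

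## 4 DISCUSSION

We have found, to first order, the number of atoms that the TILe-Rep needs in the linear-Gaussian model. Above the threshold, the marginal likelihood ratio $p_{N,K}/p_{N,\infty}$ tends to one in probability under the exact model. The posterior predictive laws of $N$ further observations also merge, because their expected total variation distance is at most $\Delta_{N,K}+\Delta_{2N,K}$. Below the threshold, a test distinguishes the two models with vanishing error.

These statements concern observable quantities. The latent allocation matrix has about $\theta\log N$ nonzero columns under the exact model, so reproducing its law requires that many atoms. Theorem 2 is asymptotic, and part (a) should not be read as a numerical rule for moderate $N$. Theorem 1 gives explicit guarantees for finite samples.

We have not determined the width of the transition, the thresholds for the two factor models in Zhang et al. (2025), or whether another $K$-atom prior has a lower threshold in model (1).

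## A DETAILED PROOFS

### A.1 Proof of Theorem 1

Condition on $H$ and compare the laws of the data under $H_{k-1}$ and $H_k$. By coupling, their total variation distance is at most $NJ_k$.

For the second bound, suppose that $\chi_p(\Phi_k)<\infty$. By convexity, we may also condition on the allocations of the first $k-1$ features. The two laws are then product measures with factors $f_n$ and $f_n(1+J_kg_n)$. Under $f_n$, the function $g_n\ge-1$ has mean zero and $L^p$ norm at most $\chi_p(\Phi_k)$.

Put $v=(J_k\chi_p(\Phi_k))^p$, and consider the martingale $M_n=\prod_{i\le n}(1+J_kg_i(X_i))$ under the first law. Integrating $|(1+y)^{p-1}-1|\le|y|^{p-1}$ gives $(1+y)^p\le1+py+|y|^p$ for $y\ge-1$. Therefore $\mathbb EM_n^p\le(1+v)^n$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum d_n|^p\le2\sum\mathbb E|d_n|^p$ for martingale differences $d_n$ and $1\le p\le2$. If $Nv\le1$, it gives
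$$\mathbb E|M_N-1|^p\le2v\sum_{n=0}^{N-1}(1+v)^n\le2(e^{Nv}-1)\le4Nv .$$
The total variation distance is thus at most $\frac12(4Nv)^{1/p}\le2N^{1/p}J_k\chi_p(\Phi_k)$. The last bound is trivially valid when $Nv>1$.

Now sum over $K<k\le k'$. The distance between the laws under $H_{k'}$ and $H$ is at most $N\tau_{k'}$, which tends to zero as $k'\to\infty$. Averaging over $H$ proves (3). The second assertion follows from the independence of weights and features, and the bound on $\mathbb E\tau_K$. ∎

### A.2 Preliminaries for Theorem 2

From now on, $N$ is large and
$$\ell=\log N,\qquad\lambda=\log\log\ell,\qquad L=\lceil3\theta\ell\rceil .$$
Positive constants $c,C$ may change from line to line and depend only on $\alpha,\gamma,s,r,\varepsilon$. We abbreviate "with probability tending to one" by w.h.p. Other notation is local to each subsection. Decreasing $\varepsilon$ strengthens the theorem, so we assume $\varepsilon\le1/10$.

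We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The total variation distance between $P^{\otimes N}$ and $Q^{\otimes N}$ is at most $\sqrt N\,d_H(P,Q)$, and their Hellinger affinity is at most $e^{-Nd_H^2(P,Q)/2}$.

By (2) and Kolmogorov's maximal inequality, w.h.p.
$$\max_{k\le L}|\log J_k+k/\theta|\le\ell^{0.51}. \tag{5}$$
By Gaussian concentration and a union bound, w.h.p.
$$\max_{k\le L}|\Phi_k|\le\sqrt{sD}+2\sqrt{s\log\ell}. \tag{6}$$
Since $\mathbb E(\tau_L\mid J_L)=\gamma\{1-(1-J_L)^\alpha\}\le CJ_L$, we also have $\tau_L\le N^{-2}$ w.h.p. By (3), $\sup_{k\ge L}\Delta_{N,k}\to0$. We may therefore assume $K<L$, and replace $H$ by $H_L$ whenever convenient.

### A.3 Upper Bound for $D\ge2$

Let $K\ge(1+\varepsilon)\theta\beta(r)\ell$. By (5), w.h.p.
$$\sum_{K<k\le L}J_k\le N^{-(1+\varepsilon)\beta(r)+o(1)} .$$
If $r\ge1$, then $N\tau_K\to0$ in probability, and (3) gives the claim.

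If $r<1$, take $p=2$ for $r\le1/4$ and $p=r^{-1/2}$ otherwise. In both cases, $1/p+(p-1)r=\beta(r)$. By (4) and (6), w.h.p. $N^{1/p}\chi_p(\Phi_k)\le N^{\beta(r)+o(1)}$ for all $k\le L$. The sum in (3) is then at most $N^{-\varepsilon\beta(r)+o(1)}+N\tau_L$, which tends to zero in probability. ∎

### A.4 Upper Bound for $D=1$

Let $K\ge(1+\varepsilon)K_N^*$, and put
$$m=\lceil(1+\varepsilon/2)\ell/\log\ell\rceil,\qquad I=[e^{-2m\sqrt\lambda},e^{-m\sqrt\lambda}].$$
By (5) and (6), w.h.p.
$$J_K<\min I,\qquad\sum_{K<k\le L}J_k\le e^{-(1/2+c)m\lambda},\qquad\max_{K<k\le L}|\Phi_k|\le R:=Ce^{\lambda/2}. \tag{7}$$

**Step 1: adjustable atoms.** Divide $[1,2]$ into $4m$ equal cells. Each cell contains the feature of an atom with weight in $I$ with probability at least $1-e^{-c\sqrt\lambda}$. By Markov's inequality, w.h.p. at least $2m$ cells are occupied in this way. Using alternate occupied cells, and looking only at the features, select $m$ of these atoms with features
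$$1\le x_1<\dots<x_m\le2,\qquad x_{i+1}-x_i\ge1/(4m).$$

Let $w=(w_1,\dots,w_m)$ be their weights, and condition on all of $H$ except $w$. The $w_i$ are then independent with density proportional to $w^{-1}(1-w)^{\alpha-1}$ on $I$. The conditioning determines whether (7) holds. On that event, it also determines the atoms of ranks $K+1,\dots,L$, and the selected atoms belong to $H_K$. All estimates below are uniform on this event.

**Step 2: matching cumulants.** Let $\kappa_j(v)$ be the $j$th cumulant of a Bernoulli$(v)$ variable. Expand $\log(1+v(e^t-1))$ in powers of $v$. The $j$th derivative of $(e^t-1)^i$ at zero counts the surjections from $j$ points onto $i$ points, so it lies in $[0,i^j]$. Since $i\le2^{i-1}$, for $1\le j\le m$ and $0\le v\le\max I$ we obtain
$$|\kappa_j'(v)-1|\le\sum_{i\ge2}i^mv^{i-1}\le2^{m+1}v,\qquad|\kappa_j(v)|\le2v. \tag{8}$$

Let $V=(x_i^j)_{1\le j,i\le m}$. The $i$th row of $V^{-1}$ lists the coefficients of the polynomial $(x/x_i)\prod_{k\ne i}(x-x_k)/(x_i-x_k)$. Hence
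$$\|V^{-1}\|_\infty\le\max_i\frac{(12m)^{m-1}}{(i-1)!\,(m-i)!}\le C^m .$$
Define
$$F(w)=V^{-1}\Big(\sum_{i\le m}\kappa_j(w_i)x_i^j\Big)_{j\le m},\qquad b=V^{-1}\Big(\sum_{K<k\le L}\kappa_j(J_k)\Phi_k^j\Big)_{j\le m}.$$
By (7) and (8), $\|F'-\mathrm{Id}\|_\infty\le e^{-m}$ on $I^m$, and $\|b\|_\infty\le\delta:=e^{-cm\lambda}$ for a suitable $c>0$.

Let $U$ be the set of points of $I^m$ at sup-distance greater than $2\delta$ from its boundary. Then $\mathbb P(w\notin U)\le4m\delta e^{2m\sqrt\lambda}\to0$. For $w\in U$, the map $v\mapsto v-F(v)+F(w)+b$ is a contraction of the closed ball of radius $2\delta$ about $w$. Its fixed point $T(w)$ satisfies
$$F(T(w))=F(w)+b. \tag{9}$$

The map $F$ is injective with invertible derivative. So $T$ is injective and smooth on $U$, with Jacobian determinant $1+O(me^{-m})$. The prior densities at $T(w)$ and $w$ have ratio $1+O(m\delta e^{2m\sqrt\lambda})$. Extend $T$ by the identity outside $U$. By a change of variables, the laws of $T(w)$ and $w$ are at total variation distance $o(1)$.

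**Step 3: comparing the observations.** It remains to compare, for $w\in U$, the data generated by $H_L$ with selected weights $w$ and the data generated by $H_K$ with selected weights $T(w)$. The unselected atoms of $H_K$ add an independent term with the same law in both cases. Removing this term can only increase the distance.

Let $S$ and $\tilde S$ be the remaining sums of active features for one observation. By (9), their first $m$ cumulants agree, and hence so do their first $m$ moments. Each sum has at most $L$ terms, of size at most $R$ and total weight at most $e^{-m}$.

Let $k_0=\lceil\log^2\ell\rceil$. Replace each sum by zero when more than $k_0$ of its features are active, and call the results $S_0$ and $\tilde S_0$. The replacement has probability at most $e^{-mk_0}\le e^{-\ell\log\ell}$, so its effect on $N$ observations is negligible. It changes each of the first $m$ moments by at most $(LR)^me^{-\ell\log\ell}\le N^{-2}$.

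Let $g$ and $\tilde g$ be the densities obtained by adding standard normal noise, whose density we denote by $\varphi$. We have $g\ge\mathbb P(S_0=0)\varphi\ge\varphi/2$. The identity $\int\varphi(x-a)\varphi(x-a')/\varphi(x)\,dx=e^{aa'}$ gives
$$\begin{aligned}d_H^2(g,\tilde g)&\le2\int\frac{(g-\tilde g)^2}{\varphi}=2\sum_{j\ge1}\frac{(\mathbb ES_0^j-\mathbb E\tilde S_0^j)^2}{j!}\\&\le CN^{-4}+8\sum_{j>m}\frac{(k_0R)^{2j}}{j!}.\end{aligned}$$
Here $m!=N^{1+\varepsilon/2+o(1)}$, $(k_0R)^{2m}=N^{o(1)}$ and $(k_0R)^2=o(m)$. Thus $Nd_H^2(g,\tilde g)\to0$, and $\Delta_{N,K}\to0$. ∎

### A.5 Two Facts on Entropy

For a finitely supported random vector $Y$ with mass function $P_Y$, let $\imath(Y)=-\log P_Y(Y)$ and $\mathcal H(Y)=\mathbb E\,\imath(Y)$.

**Lemma 1** (Kaimanovich and Vershik, 1983). *If $Y,U_1,U_2,\dots$ are independent and finitely supported, and the $U_i$ are identically distributed, then $j\mapsto\mathcal H(Y+U_1+\dots+U_j)$ is concave.*

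*Proof.* By symmetry, the $j$th increment is the mutual information between $U_1$ and $Y+U_1+\dots+U_j$. It is nonincreasing in $j$ by the data processing inequality. ∎

**Lemma 2.** *If $Y$ is a sum of independent vectors $U_1,\dots,U_k$, each taking at most $e^b$ values, then $\operatorname{Var}\imath(Y)\le k(b+2)^2$.*

*Proof.* Let $G_i=\imath(Y)-\imath(Y-U_i)$. Since $P_Y(Y)\ge P_{Y-U_i}(Y-U_i)P_{U_i}(U_i)$, we have $\mathbb Ee^{G_i}\le e^b$. Also,
$$\mathbb Ee^{-G_i}\le\sum_uP_{U_i}(u)\sum_yP_Y(y+u)\le1 .$$
Hence $\mathbb P(|G_i|>b+t)\le2e^{-t}$ for $t\ge0$, and $\mathbb EG_i^2\le(b+2)^2$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th independent input of $F$. Apply it with $F_i=\imath(Y-U_i)$. ∎

### A.6 Lower Bounds for $D=1$ and $D=2$

Put $u=K_N^*/\theta$, and let $K\le(1-\varepsilon)\theta u$. We use the following parameters.

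| | $D=1$ | $D=2$ |
|---|---|---|
| $u$ | $\ell\lambda/(2\log\ell)$ | $\ell/2$ |
| $m$ | $\lfloor(1-\varepsilon/8)\ell/\log\ell\rfloor$ | $\lfloor\ell^{0.55}\rfloor$ |
| $n$ | $\lfloor\varepsilon m/8\rfloor$ | $m^2$ |
| Index set $\mathcal I$, of size $n$ | $\{m-n+1,\dots,m\}$ | $\{1,\dots,m\}^2$ |
| Precision $\eta$ | $1$ | $e^{-(1-\varepsilon/4)u}$ |
| $R$ | $\frac14\sqrt{s\log\ell}$ | $1$ |

In both cases $m=o(u)$. Also set
$$h=\ell^{-1/2},\qquad I=[w_-,w_+]=[e^{-(1-\varepsilon/2)u},e^{-(1-3\varepsilon/4)u}].$$
For a function $g$ on $\mathbb R^D$ and a multi-index $\nu$, define the scaled forward difference
$$\partial^\nu g=h^{-|\nu|}\sum_{0\le j\le\nu}(-1)^{|\nu-j|}\binom\nu jg(hj).$$
To an atom $(w,x)$ we attach the vector
$$y(w,x)=\Big(\partial^\nu\log\{1+w(e^{\langle\cdot,x\rangle}-1)\}\Big)_{\nu\in\mathcal I}\in\mathbb R^n .$$

**Step 1: an estimable vector.** We construct a statistic $\hat Y$ such that, under $H_k$ for either $k=K$ or $k=L$, w.h.p.
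$$\Big\|\hat Y-\sum_{j\le k}y(J_j,\Phi_j)\Big\|_\infty\le\eta. \tag{10}$$
Let $\hat M(t)=N^{-1}\sum_{i\le N}e^{\langle t,X_i\rangle-|t|^2/2}$ and $\hat Y=(\partial^\nu\log\hat M)_{\nu\in\mathcal I}$. Given $H_k$, the variable $\hat M(t)$ has mean
$$M(t)=\prod_{j\le k}\{1+J_j(e^{\langle t,\Phi_j\rangle}-1)\}$$
and variance at most $e^{|t|^2}M(2t)/N$. The $(m+1)^D$ grid points in use satisfy $|t|\le t_0:=\sqrt D\,mh$, and $t_0^2=o(\ell)$.

Set $B=\sum_{j\ge1}\log(1+J_je^{2t_0|\Phi_j|})$. Since $\int\log(1+we^a)\rho(dw)\le C(1+a^2)$ for $a\ge0$, we have $\mathbb EB=o(\ell)$. Moreover, $M(2t)\le e^B$ and $M(t)\ge1/M(-t)\ge e^{-B}$. By Chebyshev's inequality and a union bound, w.h.p. $|\log\hat M-\log M|\le N^{-1/2+o(1)}$ at all grid points.

Taking differences multiplies this error by at most $(2/h)^{Dm}$. This factor is $N^{1/2-\varepsilon/16+o(1)}$ for $D=1$ and $N^{o(1)}$ for $D=2$, which proves (10).

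**Step 2: properties of $y$.** Let $\mathcal D=[0,1]\times[-\log\ell,\log\ell]^D$. By (6), it contains the first $L$ atoms w.h.p.

(i) At each grid point $t$, the derivatives of $\log\{1+w(e^{\langle t,x\rangle}-1)\}$ in $w$ and $x$ are bounded by $e^{|\langle t,x\rangle|}$ and $|t|$ respectively. Both are $N^{o(1)}$ on $\mathcal D$, so $y$ is $N$-Lipschitz there in the sup norm.

Define $\bar y$ on $\mathcal D$ by rounding the argument to a grid of mesh $N^{-2}$ in $\mathcal D$, applying $y$, and rounding to $\eta\mathbb Z^n$. Set $\bar y=0$ elsewhere. Then
$$\bar y\text{ takes at most }N^7\text{ values},\qquad\|\bar y-y\|_\infty\le\eta\ \text{ on }\mathcal D. \tag{11}$$

(ii) Let $\zeta(a)=(e^{ha}-1)/h$ and $v(x)=\big(\prod_{d\le D}\zeta(x_d)^{\nu_d}\big)_{\nu\in\mathcal I}$. For $w\in I$ and $x\in[R,R+1]^D$, we have
$$\|y(w,x)-w\,v(x)\|_\infty\le\eta. \tag{12}$$
To see this, expand the logarithm in powers of $w$. The linear term gives $wv(x)$. For $0\le j\le i$, we have $0\le\zeta(jx_d)\le6^i(R+1)$, and so
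$$|\partial^\nu(e^{\langle\cdot,x\rangle}-1)^i|\le2^i\{6^i(R+1)\}^{Dm}.$$
As $m=o(u)$, the terms with $i\ge2$ sum to at most $C^mR^{Dm}w_+^2$. This is at most $e^{-(1-3\varepsilon/2-o(1))u}$ for $D=1$, and $e^{-(2-3\varepsilon/2-o(1))u}$ for $D=2$. Each is less than the corresponding $\eta$.

(iii) Let $D=1$ and $1\le A\le\log^2\ell$. Then $y$ extends analytically to complex $|w|\le2e^{-m/A}$ and $|x|\le2\log\ell$, where
$$\|y(w,x)\|_\infty\le\{2A(1+|x|)\}^m. \tag{13}$$
Indeed, $g_w(z)=\log\{1+w(e^z-1)\}$ is analytic and bounded by one for $|z|\le3m/(4A)$, and
$$y_\nu(w,x)=x^\nu\int_{[0,1]^\nu}g_w^{(\nu)}\big(hx(t_1+\dots+t_\nu)\big)\,dt .$$
The argument of $g_w^{(\nu)}$ has modulus at most $2\sqrt\ell\le m/(4A)$. Cauchy's estimate bounds the derivative by $\nu!(2A/m)^\nu\le(2A)^\nu$.

**Step 3: reduction to independent sums.** Choose $a$ with $\gamma\rho(a,1)=K$. By (2), $a>w_+$. Generate the atoms with weight above $a$ as the first $N_1$ terms of an i.i.d. sequence $(\xi_i)$, where $N_1\sim\mathrm{Pois}(K)$. Similarly, generate those with weight in $I$ as the first $N_2$ terms of an i.i.d. sequence $(\xi_i')$, where $N_2\sim\mathrm{Pois}(\gamma\rho(I))$. The two sequences, the two counts and the remaining atoms are independent. Put
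$$Y=\sum_{i\le K}\bar y(\xi_i),\qquad W_j=\sum_{i\le j}\bar y(\xi_i'),\qquad n_1=\lfloor\gamma\rho(I)/2\rfloor\asymp u .$$

W.h.p., $|N_1-K|\le\ell^{0.6}$, $N_2\ge n_1$, and fewer than $L$ atoms have weight at least $w_-$. Let $[\hat Y]$ denote $\hat Y$ rounded to $\eta\mathbb Z^n$. Let $\mathcal E$ consist of all vectors obtained by adding a signed sum of at most $2\ell^{0.6}$ values of $\bar y$ to a lattice vector of sup norm at most $(L+2)\eta$. By (11), $\log|\mathcal E|=O(\ell^{1.6})$. By (10) and (11), w.h.p.
$$\begin{aligned}[\hat Y]&\in Y+\mathcal E&&\text{under }H_K,\\ [\hat Y]&\in Y+W_{n_1}+W'+\mathcal E&&\text{under }H_L.\end{aligned} \tag{14}$$
Here $W'$ sums $\bar y$ over the $\xi_i'$ with $n_1<i\le N_2$, and over the atoms of rank at most $L$ with weight in $(0,a]\setminus I$. The ranks of the latter atoms depend on $N_1$ and $N_2$ but not on the two sequences. Thus $W'$ is independent of $(Y,W_{n_1})$.

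**Step 4: many light atoms have large entropy.** Let $n_2=\lceil4n\ell^{0.05}\rceil$. We show that
$$\mathcal H(W_{n_2})\ge c\,nu. \tag{15}$$
The feature density is at least $\ell^{-0.05}$ on $[R,R+1]^D$. We can therefore mark the $\xi_i'$ independently with probability $\ell^{-0.05}$, so that marked features are uniform on this cube and the marks are independent of the weights. With probability at least $1/2$, there are at least $n$ marks among the first $n_2$ atoms.

On that event, let $(w_i,x_i)_{i\le n}$ be the first $n$ marked atoms, and condition on everything except $w=(w_1,\dots,w_n)$. Let $V$ have columns $v(x_i)$. By (11) and (12), $W_{n_2}$ is within $2n\eta$ of a fixed translate of $Vw$. The $w_i$ are independent with densities at most $1/w_-$. So every value of $W_{n_2}$ has conditional probability at most $(4n\eta/w_-)^n/|\det V|$, and the conditional entropy is at least
$$\log|\det V|+n\log\frac{w_-}{4n\eta}. \tag{16}$$

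We now average the determinant. The variables $\zeta(x_{id})$ are independent, are at least $R$, and have densities at most one. Hence $\mathbb E\log|\zeta(x_{id})-z|\ge-2$ for every complex $z$. Factorising in one variable at a time shows that a polynomial with lexicographically leading monomial $\zeta^\nu$, of coefficient one, has expected log-modulus at least $-2|\nu|$.

Order the rows of $V$ lexicographically, let $\nu_0$ be the first index, and extract the factor $v_{\nu_0}(x_i)\ge R^{|\nu_0|}$ from column $i$. In the remaining matrix, the ratio of the $i$th and $(i-1)$th leading principal minors is a polynomial of the above type in the coordinates of $\zeta(x_i)$. Its coefficients depend only on $x_1,\dots,x_{i-1}$. In particular, all these minors are almost surely nonzero, and
$$\mathbb E\log|\det V|\ge n|\nu_0|\log R-2\sum_{\nu\in\mathcal I}|\nu-\nu_0| .$$

For $D=1$, the right side is at least $n(m-n)\log R-n^2\ge(1-\varepsilon/4-o(1))nu$. For $D=2$, it is at least $-4mn=-o(nu)$. In both cases, (16) has mean at least $(\varepsilon/4-o(1))nu$. Conditioning does not increase entropy, so (15) follows.

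**Step 5: the retained atoms have small entropy.** We show that
$$\mathcal H(Y)=o(nu). \tag{17}$$
For $D=2$, (11) gives $\mathcal H(Y)\le7K\ell=O(\ell^2)$, whereas $nu\asymp\ell^{2.1}$.

For $D=1$, we have $nu\asymp m^2\lambda$ and $K\le Cm\lambda$. Atoms outside $\mathcal D$ contribute nothing, and we split the others into three classes. Revealing the classes of $\xi_1,\dots,\xi_K$ costs entropy at most $K\log4$. Note that $K$ times the law of $\xi_1$ is dominated by $\rho\times G_0$.

- *Atoms with $w>e^{-m/\log^2\ell}$.* Their expected number is $O(m/\log^2\ell)$. By (11), each contributes entropy at most $7\ell$, for a total of $o(m^2)$.

- *Atoms with $w\le e^{-m/\lambda}$ and $|x|\le\lambda$.* By (13) with $A=\lambda$, their sum is an integer vector with entries at most $K(C\lambda^2)^m$ in modulus. Its entropy is $O(m^2\log\lambda)$.

- *All other atoms in $\mathcal D$.* Their expected number is at most $Cm/\lambda+2Ke^{-\lambda^2/(2s)}=o(m)$. By (13) with $A=\log^2\ell$ and Cauchy's estimate, $y$ is $e^{Cm\lambda}$-Lipschitz on $[0,e^{-m/\log^2\ell}]\times[-\log\ell,\log\ell]$. Cover this rectangle by $e^{Cm\lambda}$ cells on each of which $y$ varies by at most one. On a cell, $\bar y$ takes at most $4^n$ values. Each atom therefore contributes $O(m\lambda)$, for a total of $o(m^2\lambda)$.

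Adding these contributions proves (17).

**Step 6: the test.** We have $n_1\le n_2$ and $\mathcal H(Y+W_{n_2})\ge\mathcal H(W_{n_2})$. Lemma 1, (15) and (17) give
$$\mathcal H(Y+W_{n_1})-\mathcal H(Y)\ge\frac{n_1}{n_2}\,c\,nu\ge c\,u^2\ell^{-0.05}\ge\ell^{1.9}. \tag{18}$$
By Lemma 2 and (11), both $\imath(Y)$ and $\imath(Y+W_{n_1})$ have variance $O(\ell^3)$. Each is therefore within $\ell^{1.6}$ of its mean w.h.p.

Let $\mathcal B=\{z:P_Y(z)\ge e^{-\mathcal H(Y)-\ell^{1.6}}\}$. By (14), the event $\{[\hat Y]\in\mathcal B+\mathcal E\}$ holds w.h.p. under $H_K$. Under $H_L$, apart from an event of probability $o(1)$, it forces
$$Y+W_{n_1}\in\mathcal B+\mathcal E-\mathcal E-W' .$$
This set is independent of $Y+W_{n_1}$ and has at most $e^{\mathcal H(Y)+O(\ell^{1.6})}$ elements. By (18), the probability of the inclusion is at most $o(1)+e^{O(\ell^{1.6})-\ell^{1.9}}$. Hence $\Delta_{N,K}\to1$. ∎

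### A.7 Lower Bounds in Higher Dimensions

Deleting coordinates turns model (1) into the same model in a lower dimension, so $\Delta_{N,K}$ is nondecreasing in $D$. The case $r=0$ thus follows from $D=2$. The case $r\ge1$ follows from the cases $r<1$, because $\beta(r)\to1$ as $r\uparrow1$. It remains to treat $0<r<1$ and $K\le(1-\varepsilon)\theta\beta(r)\ell$.

**Step 1: regular configurations.** Write $x=(x',x'')$, where $x'$ holds the first $d=\lfloor\ell^{0.9}\rfloor$ coordinates. For $A\subset\{1,\dots,L\}$, put $\Phi_A=\sum_{k\in A}\Phi_k$, and call $A$ small if $|A|\le\ell^{0.52}$. There are at most $e^{\ell^{0.53}}$ small sets.

We call $\omega=(J_k,\Phi_k)_{k\le L}$ regular if (5) holds, $\prod_{k\le L}(1-J_k)\ge1/\ell$, and the following bounds hold for all small $A,A'$ and all $j\ne k$:
$$0.9\,sd\,|A\triangle A'|\le|\Phi_A'-\Phi_{A'}'|^2\le1.1\,sd\,|A\triangle A'|, \tag{19}$$
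$$|\Phi_A''|^2\ge\tfrac12sD|A|,\qquad\Big|\frac{|\Phi_k''|^2}{sD}-1\Big|\le\ell^{-0.05},\qquad|\langle\Phi_j'',\Phi_k''\rangle|\le\ell^{0.6}. \tag{20}$$
Each norm condition fails with probability at most $e^{-c\ell^{0.9}}$, and each inner product condition with probability at most $e^{-c\ell^{0.2}}$. Also, $\prod_{k\ge1}(1-J_k)>0$ almost surely. So $\omega$ is regular w.h.p.

By (5), the atoms with $\ell^{0.52}/2<k\le L$ have total weight at most $e^{-c\ell^{0.52}}$. The active set of an observation is thus small except with probability $e^{-c\ell^{1.04}}\le N^{-2}$. Let $P_\omega$ and $Q_\omega$ be the laws of one observation generated from the first $L$ and the first $K$ atoms respectively, conditioned on a small active set. We will prove that, uniformly over regular $\omega$ and $\tilde\omega$,
$$d_H^2(P_\omega,Q_{\tilde\omega})\ge N^{-1+c}. \tag{21}$$

**Step 2: isolating a feature.** Let $\delta=\sqrt{sd}/4$, and define
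$$\mathcal S=\{\Phi_A':A\text{ small}\},\qquad\tilde{\mathcal S}=\{\tilde\Phi_A':A\subset\{1,\dots,K\}\text{ small}\}.$$
By (19), distinct points within either set are more than $2\delta$ apart. Comparing norms shows that $\tilde\Phi_A'$ can be within $\delta$ of some $\Phi_k'$ only if $|A|=1$. There are only $K$ such sets $A$. So for some $k\le K+1$, the point $z_0=\Phi_k'$ is at distance at least $\delta$ from $\tilde{\mathcal S}$.

Let $\mathcal T$ be either $\mathcal S$ or $\tilde{\mathcal S}\cup\{z_0\}$. It is $\delta$-separated and has diameter at most $B=C\delta\ell^{0.26}$. With $T_j$ the Chebyshev polynomial of degree $j=\lceil\ell^{0.8}\rceil$, consider the polynomials
$$z\mapsto\frac{T_j\big(1+(\delta^2-|z-z_1|^2)/B^2\big)}{T_j(1+\delta^2/B^2)},\qquad z_1\in\mathcal T .$$
Each equals one at $z_1$, and has modulus at most $2(1+\delta/B)^{-j}\le e^{-c\ell^{0.54}}$ at the other points of $\mathcal T$. Their matrix of values on $\mathcal T$ is therefore within $1/2$ of the identity in the norm $\|\cdot\|_\infty$. Some linear combination, with coefficients at most two in modulus, equals one at $z_0$ and vanishes on the rest of $\mathcal T$.

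Multiplying the two combinations gives a polynomial $\pi$ with
$$\pi(z_0)=1,\qquad\pi=0\ \text{ on }(\mathcal S\cup\tilde{\mathcal S})\setminus\{z_0\}.$$
Since $|T_j(z)|\le(1+2|z|)^j$, we have $|\pi(z)|\le(\ell+|z|)^{Cj}$ on $\mathbb C^d$. For $\xi\sim\mathcal N(0,I_d)$, the real polynomial $\pi^*(z)=\mathbb E\,\pi(z+\mathrm i\xi)$ obeys a bound of the same form and satisfies $\mathbb E\,\pi^*(z+\xi)=\pi(z)$.

**Step 3: Hellinger separation.** Put $\mu=|\Phi_k''|\sim\sqrt{2r\ell}$, $b=\min(2\sqrt r,1)$ and $t=b\sqrt{2\ell}$. Let $\Psi$ be the standard normal tail function, and set $\sigma=J_k\Psi(t-\mu)$. The definition of $\beta$ gives $\beta(r)+(b-\sqrt r)^2=(1+b^2)/2$. Thus, by (5),
$$\sigma\ge N^{-(1+b^2)/2+c},\qquad\Psi(t)\le N^{-b^2}. \tag{22}$$
Define
$$E=\{x:|x''|\le\ell^{0.55},\ \langle x'',\Phi_k''\rangle>\mu t\},\qquad g(x)=\pi^*(x')\,\mathbb 1_{\{|x'|\le\ell\}}\mathbb 1_E(x).$$
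Then $|g|\le N^{o(1)}\mathbb 1_E$.

Under each Gaussian component of $P_\omega$ or $Q_{\tilde\omega}$, the blocks $x'$ and $x''$ are independent, and the mean of $x'$ has norm at most $\ell^{0.72}$. The cutoff $|x'|\le\ell$ therefore changes the expectation of $g$ by at most $e^{-c\ell^2}$. Without that cutoff, only the component $A=\{k\}$ of $P_\omega$ contributes. This component has weight at least $J_k/\ell$, and gives $E$ probability at least $\Psi(t-\mu)-e^{-c\ell^{1.1}}$. Hence
$$\int g\,d(P_\omega-Q_{\tilde\omega})\ge\frac{\sigma}{2\ell}. \tag{23}$$

By (20), the components with $|A|>\ell^{0.2}$ contribute at most $e^{-c\ell^{1.2}}$ to $P_\omega(E)$. For the others, $\langle\Phi_A'',\Phi_k''\rangle/\mu=\mu\mathbb 1_{\{k\in A\}}+O(\ell^{0.3})$. A shift of order $\ell^{0.3}$ changes the relevant normal tails by a factor $N^{o(1)}$, so
$$P_\omega(E)\le N^{o(1)}\{\Psi(t)+\sigma\}.$$

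Write $d_H=d_H(P_\omega,Q_{\tilde\omega})$. We have $Q_{\tilde\omega}(E)\le2P_\omega(E)+2d_H^2$. Applying the Cauchy–Schwarz inequality to (23) gives
$$\sigma\le N^{o(1)}\,d_H\,\{\Psi(t)+\sigma+d_H^2\}^{1/2}.$$
Therefore $d_H^2\ge N^{-o(1)}\min\{\sigma,\sigma^2/\Psi(t)\}$. Since $b\le1$, (22) now yields (21).

**Step 4: averaging over the prior.** Regular configurations lie in $[0,1]^L\times[-\ell,\ell]^{LD}$. Cover this set by $e^{O(\ell^3)}$ cubes of side $N^{-3}$, and choose a regular representative in every cube that contains one. Moving a configuration within its cube changes the unconditioned law of one observation by at most $N^{-2}$ in total variation.

It follows that $p_{N,L}$ and $p_{N,K}$ are within $o(1)$ of mixtures of $e^{O(\ell^3)}$ laws of the forms $P_\omega^{\otimes N}$ and $Q_{\tilde\omega}^{\otimes N}$ respectively. The Hellinger affinity of two finite mixtures is at most the sum of the pairwise affinities. By (21), this sum is at most $e^{O(\ell^3)-N^c/2}\to0$. Hence $\Delta_{N,K}\to1$, which completes the proof of Theorem 2. ∎
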